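# The exact $L_1$ rate of the MLE for non-separated bivariate interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In univariate interval censoring, case 2, arbitrarily close observation times make it possible to estimate the distribution function at a rate faster than $n^{1/3}$. In the bivariate model the rate of the maximum likelihood estimator (MLE) has been unknown. The best bound we are aware of is $n^{-3/10}(\log n)^{2/5}$, in Hellinger distance.

We determine the rate when the observation times have a positive Lipschitz density, and the hidden distribution has a positive Lipschitz density and extends beyond the observation window on all sides. For $1\le p<2$, the $L_p$ error of the MLE on the window has exact order $n^{-1/3}(\log n)^{-1/6}$ in probability. So the bivariate MLE, without smoothing or a sieve, converges faster than the cube root rate. Its Hellinger error has exact order $n^{-1/3}(\log n)^{5/6}$. The main step is a comparison of the MLE with its own translates.

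## 1. Introduction

We study bivariate interval censoring, case 2. A hidden pair $(X,Y)$ has distribution function $F_0$. Independently of this pair, observation times $T_1<U_1$ for $X$ and $T_2<U_2$ for $Y$ are drawn in a window, which we take to be $[0,1]$. These times cut the plane into nine rectangles. We observe the times and the rectangle $R$ containing $(X,Y)$.

We identify distribution functions with measures and write $\mathbb P_n$ for the empirical measure of $n$ independent observations. An MLE $\hat F_n$ is any maximizer of
$$\int\log F(R)\,d\mathbb P_n$$
over all bivariate distribution functions $F$. It satisfies the Fenchel duality condition
$$\int\frac{\mu(R)}{\hat F_n(R)}\,d\mathbb P_n\le\mu(\mathbb R^2)\qquad\text{for all finite measures }\mu\ge0. \tag{1.1}$$
This is the only property of the MLE that we use.

The estimator was applied to AIDS data in [2]. Its computation is treated in [14] and its consistency in [19]. Groeneboom [9] pointed out that rates were unknown for both bivariate current status and bivariate interval censored data. For current status data he constructed an estimator with local rate $n^{1/3}$, matching a lower bound in [15], and asked whether the MLE does as well. He also gave the duality conditions for case 2.

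For bivariate current status data, Gao and Wellner [7] bounded the Hellinger error of the MLE by $n^{-1/3}\log n$. Related regression results are in [6]. For case 2, Deng and Fang [5] obtained $n^{-3/10}(\log n)^{2/5}$. This is discussed in [7, Section 5.2], where a Hellinger rate $n^{-1/3}$ times a positive power of $\log n$ is predicted.

In one dimension there is a gain when the observation times are not separated, that is, when they can be arbitrarily close. The local rate $(n\log n)^{1/3}$ was conjectured for the MLE in [12] and is attained by the histogram estimator of Birgé [3]; see also [10] and [11]. The gain is invisible in the Hellinger bound, which is $n^{-1/3}(\log n)^{1/6}$, see [8].

In two dimensions the logarithmic gain from short intervals competes with the logarithmic cost of the extra dimension. We show that, under the positivity and smoothness conditions (F) and (G) below, the gain is larger. The $L_p$ error of the MLE has exact order $n^{-1/3}(\log n)^{-1/6}$ for $1\le p<2$. Under the same conditions we confirm the prediction of [7] in dimension two, with exact exponent $5/6$.

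Section 2 states the results. In section 3 we compare the MLE with its translates. In section 4 we treat the smoothed MLE and complete the upper bound. Section 5 gives the lower bounds. After some concluding remarks, the technical lemmas are proved in the Appendix.

## 2. The rate of the MLE

Replacing $X$ by $(X\vee0)\wedge1$, and likewise $Y$, changes neither the data nor the distribution function on $(0,1)^2$. So we let all distributions live on $[0,1]^2$, where the boundary carries the mass that falls outside the window. Let $\nu$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$, and let $\mathcal T=\{(t,u):0\le t\le u\le1\}$. We assume:

**(F)** $F_0$ has a density $f_0$ with respect to $\nu\otimes\nu$ that is bounded away from zero, and is Lipschitz on the open square and on each open edge.

**(G)** $(T_1,U_1,T_2,U_2)$ has a strictly positive Lipschitz density $g$ on $\mathcal T\times\mathcal T$.

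Condition (F) holds, for example, if the original pair is nondegenerate normal. It also holds if the pair has a positive Lipschitz density on a compact rectangle with the window in its interior. Condition (G) includes positivity at $t=u$, which is the non-separation.

Put
$$H(F)^2=E\sum_R\Big\{\sqrt{F(R)}-\sqrt{F_0(R)}\Big\}^2,$$
where the sum is over the nine rectangles and the expectation is over the times. We write $X_n\gtrsim_pb_n$ if $b_n/(X_n)_+=O_p(1)$, and $X_n\asymp_pb_n$ if in addition $X_n=O_p(b_n)$.

**Theorem 2.1.** *Under (F) and (G), every version of the MLE satisfies*
$$H(\hat F_n)\asymp_p n^{-1/3}(\log n)^{5/6}.$$

**Theorem 2.2.** *Under (F) and (G), every version of the MLE satisfies, for $1\le p<2$,*
$$\left\{\int_0^1\!\!\int_0^1|\hat F_n(x,y)-F_0(x,y)|^p\,dx\,dy\right\}^{1/p}\asymp_p n^{-1/3}(\log n)^{-1/6}.$$

**Remark 2.1.** In particular, $n^{1/3}(\hat F_n-F_0)$ tends to zero in probability at an independent, uniformly chosen point. Also, the placement of mass within the maximal intersection rectangles, discussed in [9], has no effect on the rate.

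Throughout, $n$ is large and
$$N=n^{1/3},\qquad m=\log N,\qquad r_n=m^{5/6}/N,\qquad \delta_n=r_n/m,$$
$$L=m^{1/4},\qquad A_0=m^{-1/5}/N,\qquad A_1=m^5/N.$$

The following picture shows why Theorem 2.2 needs more than Theorem 2.1. A perturbation that oscillates on boxes of size $e^{-k}\times e^{-l}$ has information about $(1+k)(1+l)$ times its squared $L_2$ norm. The error of the MLE lives on boxes with $k+l\approx m$. If $k$ and $l$ are both of order $m$, the Hellinger bound gives an error $r_n/m=\delta_n$. For long flat boxes it only gives $r_n/\sqrt m$, which is larger than $n^{-1/3}$. We must show that the error does not collect on such boxes.

We denote an observation by its rectangle $R=I\times J$. Each side is one of $[0,t]$, $(t,u]$, $(u,1]$. By the *endpoints* of a side we mean those in $(0,1)$. Let $\lambda$ be the product of Lebesgue measure on $\mathcal T$ and counting measure on these three choices, and let $d\Gamma=g\,d(\lambda\otimes\lambda)$. An observation has law $dP=F_0(R)\,d\Gamma$, and $\int\mu(R)\,d\Gamma$ is the total mass of $\mu$. Put $|I|=\nu(I)$ and $|R|=|I||J|$, so that $F_0(R)\asymp|R|$. We call $R$ *large* if $|R|\ge A_1$, and *small* otherwise.

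For a function $\psi$ on $(0,1]$, the increment $\psi(I)$ is $\psi(t)$, $\psi(u)-\psi(t)$ or $\psi(1)-\psi(u)$, respectively. The increment $\psi(R)$ of a function on $(0,1]^2$ is defined coordinatewise. Norms $\|\cdot\|_p$ and inner products refer to $\rho$ or $\rho\otimes\rho$, where $\rho$ is the restriction of $\nu$ to $(0,1]$. The norm of $L_2(\mathbb P_n)$ is $\|\cdot\|_n$. Fixing a corner and integrating over the side lengths gives, for $x\le1/2$ and $p=1,2$,
$$\Gamma\{|R|\le x\}\lesssim x\log(1/x),\qquad\int\frac{|\psi(R)|^p\,d\Gamma}{(|I|+1/n)(|J|+1/n)}\lesssim m^2\|\psi\|_p^p. \tag{2.1}$$

For a distribution function $F$ we write
$$h=F-F_0,\qquad \xi(R)=h(R)/F_0(R),\qquad\bar\xi=\xi\wedge1.$$
Then $P\xi=0$ and $H(F)^2\asymp P(\xi^2\wedge|\xi|)$. For a class $\mathcal G$ of functions and $0<a\le1$, put
$$D_a(\mathcal G)=E\sup_{f\in\mathcal G}\big\{|(\mathbb P_n-P)f|-aPf^2\big\}_+ .$$
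This quantity is subadditive over partitions of the observation space. Expectations are outer expectations where necessary.

**Lemma 2.1.** *Let $\theta$ be bounded and Lipschitz. Let $\mathcal G$ consist of the functions $\theta\big(\mu_1(R)/F_0(R),\mu_2(R)/F_0(R)\big)$, where $\mu_1,\mu_2$ are signed measures of total variation at most $2$. Then*
$$D_a(\mathcal G)\lesssim a^{-1/3}r_n^2,\qquad 1/N\le a\le1,$$
*where the constant depends on $\theta$ only through its bound and its Lipschitz constant. For fixed $a$ we also have $D_a(\mathcal G1_{\rm small})=o(r_n^2)$.*

**Proof of the upper bound in Theorem 2.1.** We use the usual argument for convex models [18]. Take $F=\hat F_n$ and $f=\xi/(2+\xi)$. By (1.1) with $\mu=\hat F_n+F_0$ and Jensen's inequality, $\mathbb P_nf\ge0$. Since $P\xi=0$,
$$-Pf=\tfrac12P\frac{\xi^2}{2+\xi}\ge\tfrac12Pf^2 .$$
Lemma 2.1 with $a=1/4$ now gives $H(\hat F_n)^2\asymp-Pf=O_p(r_n^2)$. $\square$

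It is therefore enough to work on the event that $\hat F_n$ belongs to
$$\mathcal F_n=\{F:H(F)\le Mr_n\},$$
for an arbitrary fixed $M$. Constants in statements about $\mathcal F_n$ may depend on $M$.

## 3. Comparing the MLE with its translates

If the model were translation invariant, all translates of $\hat F_n$ would have the same expected log likelihood. By concavity their average would do better, unless they were close together. We turn this into a bound on differences of the MLE, in the spirit of Nirenberg's difference quotient method for elliptic equations.

As translations we use the group
$$\sigma_s(x)=\frac{xe^s}{1-x+xe^s},$$
which shifts $\log\{x/(1-x)\}$ by $s$. It fixes $0$ and $1$, and satisfies $|\sigma_s(x)-x|\le|s|$ and $\sigma_s'=1+O(s)$. Applied to one coordinate, it acts on the square and on the observation space. By (F) and (G),
$$\sigma_s\text{ changes }F_0,\ \Gamma,\ P,\ |I|\text{ and }|J|\text{ by factors }1+O(s),\text{ uniformly for }|s|\le1. \tag{3.1}$$

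Let $\eta\asymp n^{-1/10}$ be a power of $2$, and put $V_j=[j\eta,1-j\eta]\cup\{1\}$. Call $I$ *regular* if $|I|\ge\eta$ and its endpoints are in $V_1$. Call $R$ regular if both sides are. Define
$$\mathcal E(\psi)=\int_{I\text{ regular}}\frac{\psi(I)^2}{|I|}\,d\lambda,\qquad\mathcal E_2(\psi)=\int_{R\text{ regular}}\frac{\psi(R)^2}{|R|}\,d(\lambda\otimes\lambda).$$
For a dyadic interval $D$, let $e_D$ be its $L_2$-normalized Haar function, and let $w_D=1+m\wedge\log(1/|D|)$.

**Lemma 3.1.** *For bounded measurable $\psi$ on $(0,1]$:*

*(a) $\int_{V_1}\psi^2\,d\rho\lesssim\mathcal E(\psi)$, and $\|\psi\|_2^2\lesssim\int\psi(I)^2\,d\lambda$.*

*(b) $\int_{V_2}(\psi\circ\sigma_s-\psi)^2\,d\rho\lesssim\mathcal E(\psi)/k$, if $1\le k\le m$ and $|s|\le e^{-k}$.*

*(c) $\sum_{D\subset[\eta,1-\eta]}w_D\langle\psi,e_D\rangle^2\lesssim\mathcal E(\psi)$.*

*For $F\in\mathcal F_n$:*

*(d) $F(R)+F(\sigma_sR)\lesssim|R|$ for regular $R$ and $|s|\le\eta/4$, and $\|h\|_2^2+\mathcal E_2(h)\lesssim H(F)^2$.*

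Inequalities between quadratic forms, such as (a)–(c), can be applied in each coordinate in turn. We call this tensorization.

**Proposition 3.1.** *Let $L\le K\le m/4$ and $|s|\le e^K/N$, and let $\sigma_s$ act on one coordinate. Then, for $h=\hat F_n-F_0$,*
$$E\Big[1\{\hat F_n\in\mathcal F_n\}\,\mathcal E_2(h\circ\sigma_s-h)\Big]\lesssim\gamma^2,\qquad\text{where }\gamma^2=m^{1/3}K^{4/3}/N^2.$$

**Proof.** Note that $r_n^2/m\le\gamma^2\le r_n^2$ and $|s|\le n^{-1/4}$. For $x,y\ge-1-1/(8m)$ define
$$d(x,y)=4+m^{-1}+3x+y,\qquad\Psi(x,y)=\frac{y-x}{d(x,y)},\qquad\Psi^0(x,y)=\Psi(x,y)-\frac{y-x}{4+m^{-1}}.$$
On this domain $d\ge1/(2m)$, $|\Psi|\le1$ and $d(y,x)\le3d(x,y)$. Hence
$$\Psi(x,y)+\Psi(y,x)=\frac{2(y-x)^2}{d(x,y)d(y,x)}\ge\tfrac13\big\{\Psi(x,y)^2+\Psi(y,x)^2\big\}, \tag{3.2}$$
$$|\nabla\Psi^0|+|\nabla(\Psi^2)|\lesssim m\,\{1\wedge(|x|+|y|)\}. \tag{3.3}$$
Put $\xi_s(R)=h(\sigma_sR)/F_0(R)$ and $\Psi_s=\Psi(\xi,\xi_s)$. By (3.1), $\xi_s=(1+O(s))\,\xi\circ\sigma_s$, so $\Psi_s$ is well defined. Also $P\xi_s=0$.

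*The population inequality.* Let $\Theta=\Psi^0-\Psi^2/3$. Since $P\xi=P\xi_{\pm s}=0$, we have $P(\Psi_{\pm s}-\Psi_{\pm s}^2/3)=P\Theta(\xi,\xi_{\pm s})$. By (3.1) and (3.3),
$$P\Theta(\xi,\xi_s)=P\Theta(\xi,\xi\circ\sigma_s)+O\big(m|s|H(F)^2\big),$$
$$P\Theta(\xi,\xi_{-s})=P\Theta(\xi\circ\sigma_s,\xi)+O\big(m|s|H(F)^2\big).$$
In the second line we also substituted $\sigma_sR$ for $R$. By (3.2), $\Theta(x,y)+\Theta(y,x)\ge0$. So, uniformly on $\mathcal F_n$,
$$P\Psi_s+P\Psi_{-s}\ge\tfrac13\big(P\Psi_s^2+P\Psi_{-s}^2\big)-O(\gamma^2). \tag{3.4}$$

*The empirical inequality.* Let $F=\hat F_n$ and $d=d(\xi,\xi_s)$. The measure
$$\mu=3F+(1+m^{-1})F_0+h\circ\sigma_s$$
is nonnegative by (3.1). It has mass $4+m^{-1}$, and $\mu(R)/F_0(R)=d$. By (1.1) and Jensen's inequality, $\mathbb P_n\{(1+\xi)/d\}\ge1/(4+m^{-1})$. Rearranging gives
$$\mathbb P_n\Psi_s\le m^{-1}\mathbb P_n\frac{\xi}{d}\le m^{-1}\mathbb P_n\frac{\xi}{d\vee1}, \tag{3.5}$$
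where the last step holds because $d<1$ implies $\xi<0$.

The function $f=\xi/(d\vee1)$ is bounded and Lipschitz in $(\xi,\xi_s)$, uniformly in $n$. After subtracting its linear part, which has mean zero, we see that $|Pf|\lesssim H(F)^2$. Also $Pf^2\lesssim H(F)^2$. By Lemma 2.1, the supremum over $\mathcal F_n$ of the right side of (3.5) has expectation $O(r_n^2/m)=O(\gamma^2)$.

*The empirical process.* Lemma 7.5 in the Appendix gives
$$D_{1/6}\{\Psi_s:F\in\mathcal F_n\}\lesssim\gamma^2. \tag{3.6}$$
We use (3.5) and (3.6), for $s$ and $-s$, to bound the left side of (3.4). This yields $E[1\{\hat F_n\in\mathcal F_n\}P\Psi_s^2]\lesssim\gamma^2$. On regular rectangles $d\lesssim1$ by Lemma 3.1(d), so $P\Psi_s^2\gtrsim\mathcal E_2(h\circ\sigma_s-h)$. $\square$

## 4. The smoothed MLE and the upper bound

Differences control the rapid oscillations of the error. For the slow oscillations we smooth with the triweight kernel on the logistic scale:
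$$S_k\psi=\int_{-1}^1\psi\circ\sigma_{se^{-k}}\;\tfrac{35}{32}(1-s^2)^3\,ds,\qquad k\ge1.$$
These operators are uniformly bounded on every $L_p$.

**Proposition 4.1.** *There is a $c>0$ such that*
$$\sup_{k,l\ge L,\ k+l\le m-L}\big\|(S_k\otimes S_l)(\hat F_n-F_0)\big\|_1=O_p\big(e^{-c\sqrt L}/N\big).$$

**Proof.** Let $F=\hat F_n\in\mathcal F_n$ and $S=S_k\otimes S_l$. As in smooth functional theory [8], we solve a score equation, but here an approximate solution is enough. Define a symmetric operator $\mathcal I$ by
$$\langle\psi,\mathcal I\chi\rangle=\int\frac{\psi(R)\chi(R)}{F_0(R)}\,\omega(R)\,d\Gamma,\qquad\omega(R)=\frac{|I|}{|I|+1/n}\cdot\frac{|J|}{|J|+1/n}.$$
By (2.1), its norms on $L_2$ and $L_\infty$ are $O(m^2)$. Also $\int(1-\omega)\,d\Gamma\lesssim m/n$.

*Step 1: the score equation.* Put $\mathcal L\psi(1)=\psi(1)$ and
$$\mathcal L\psi(x)=\psi(x)+\int_0^1\frac{\psi(x)-\psi(y)}{|x-y|+1/n}\,dy,\qquad 0<x<1.$$
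By Lemma 3.1(a), $\langle\psi,\mathcal L\psi\rangle\asymp\int\psi(I)^2(|I|+1/n)^{-1}d\lambda$. Tensorization gives $C^{-1}\mathcal L_2\le\mathcal I\le C\mathcal L_2$ for $\mathcal L_2=\mathcal L\otimes\mathcal L$. By the maximum principle, $\mathcal L^{-1}$, and hence $\mathcal L_2^{-1}$, is a contraction on $L_\infty$.

Let $\zeta=\operatorname{sign}(Sh)$, $\chi_0=0$ and
$$\chi_{j+1}=\chi_j+C^{-1}\mathcal L_2^{-1}(\zeta-\mathcal I\chi_j).$$
In the norm given by $\mathcal L_2$, each step reduces the distance to $\mathcal I^{-1}\zeta$ by a factor $1-C^{-2}$. Thus
$$\|\mathcal I\chi_j-\zeta\|_2\lesssim m^2(1-C^{-2})^j,\qquad\|\chi_j\|_\infty\le(C'm^2)^j.$$
Take $j=\lceil\sqrt L\rceil$ and $b=e^{-L/8}$. Let $\chi$ equal $\chi_j$, except that $\chi=0$ where a coordinate lies in $(0,b)\cup(1-b,1)$. Then
$$\|\chi\|_\infty\le e^{o(L)},\qquad\|\mathcal I\chi-\zeta\|_2\lesssim e^{-c\sqrt L}.$$
By (3.1) and the symmetry of the kernel,
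$$|\langle Sh,\mathcal I\chi\rangle-\langle h,\mathcal IS\chi\rangle|\lesssim e^{-L}m^2\|h\|_2\|\chi\|_2.$$
Since $\|h\|_2\lesssim r_n$, it follows that
$$\|Sh\|_1=\langle h,\mathcal IS\chi\rangle+O\big(e^{-c\sqrt L}r_n\big). \tag{4.1}$$

*Step 2: duality.* Differentiating the kernel gives $|(S_k\psi)'(x)|\lesssim e^k\|\psi\|_\infty/\{x(1-x)\}$. Moreover, $S\chi$ vanishes where a coordinate lies in $(0,b/2)\cup(1-b/2,1)$. So $S\chi$ is the distribution function of a signed measure whose $\nu\otimes\nu$-density is bounded by a multiple of
$$e^{k+l}b^{-2}\|\chi\|_\infty\le Ne^{-3L/4+o(L)}.$$
Put $\kappa=e^{L/2}/N$, $\phi=\kappa S\chi$ and $v=\phi(R)/F_0(R)$. Then $F_0\pm\phi$ are nonnegative measures, and $|v|\le1$.

Use (1.1) with $\mu=F_0-\phi$, which has mass $1-Pv$. Since $1/(1+\xi)\ge1-\bar\xi$, we get
$$0\le(\mathbb P_n-P)v+\mathbb P_n\{(1-v)\bar\xi\}.$$
We have $P|\xi-\bar\xi|+P\bar\xi^2\lesssim r_n^2$. By Lemma 2.1, the last term is therefore $-P(v\xi)+O_p(r_n^2)$. Applying the lemma to the first term with $a=e^{-3L/4}$ gives
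$$P(v\xi)\le e^{-3L/4}Pv^2+O_p(e^{L/4}r_n^2).$$
Here $P(v\xi)=\kappa\langle h,\mathcal IS\chi\rangle+O(m/n)$ and $Pv^2\le\kappa^2e^{o(L)}+O(m/n)$. Hence
$$\langle h,\mathcal IS\chi\rangle\le O_p\big(e^{-L/4+o(L)}/N\big).$$
The random bounds are suprema from Lemma 2.1, so they do not depend on $k,l$. The result follows from (4.1), with a smaller $c$. $\square$

**Proof of the upper bound in Theorem 2.2.** We bound $\|h\|_p$ for $F=\hat F_n\in\mathcal F_n$. By Hölder's inequality, the complement of $V_4\times V_4$ contributes $O(\eta^{1/p-1/2}r_n)=o(\delta_n)$.

Put $S_0=0$ and $Q_k=(1-S_k)^2$. For pairs $(k_j,l_j)$, $0\le j\le j^*$, with $k_0=l_{j^*}=0$, telescoping gives
$$1=\sum_{j\ge0}Q_{k_j}\otimes Q_{l_j}-\sum_{j\ge1}Q_{k_j}\otimes Q_{l_{j-1}}+\sum_{j\ge1}(1-Q_{k_j})\otimes(Q_{l_j}-Q_{l_{j-1}}). \tag{4.2}$$
Choose $i$ with $m/32<2^iL\le m/16$. We take the pairs
$$(0,m-4L),\ (2L,m-8L),\ (4L,m-16L),\ \dots,\ (2^iL,m-2^{i+2}L),$$
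then the middle pair $(2^iL,2^iL)$, and then the mirror images of the displayed pairs in reverse order. Every pair $(k,l)$ occurring in (4.2) has $k+l\le m-L$, and all nonzero indices are at least $L$.

We have $1-Q_k=(2-S_k)S_k$ and $Q_l-Q_{l'}=(1-Q_{l'})-(1-Q_l)$. So Proposition 4.1 bounds the $L_1$ norms of the $O(\log m)$ terms of the third sum, applied to $h$. Their $L_2$ norms are $O(r_n)$. Since $p<2$, interpolation shows that together they contribute $o_p(\delta_n)$.

For the first two sums we use the $L_2$ norm on $V_4\times V_4$. Lemma 3.1(a),(b) gives
$$\int_{V_4}(Q_k\psi)^2\,d\rho\lesssim\int_{V_2}\{(1-S_k)\psi\}^2\,d\rho\lesssim\frac{\mathcal E(\psi)}{1+k}.$$
By tensorization, the middle term has squared norm $O(\mathcal E_2(h)/m^2)=O(\delta_n^2)$.

Up to symmetry, every other term has $(k,l)=(k,m-K)$, where $K/L$ is a power of $2$ and $4L\le K\le m/4$. Each $K$ occurs a bounded number of times. We apply the last display to one of the two factors $1-S_l$ of $Q_l$. The other factor is an average of differences with $|s|\le e^K/N$, to which Proposition 3.1 applies. On the event $\hat F_n\in\mathcal F_n$, the expected squared norm is therefore at most a multiple of
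$$\frac{m^{1/3}K^{4/3}}{N^2(1+k)m}.$$
If $k=0$, then $K=4L$ and this is $O(\delta_n^2)$. Otherwise $k\ge K/4$, and it is $O(\delta_n^2(K/m)^{1/3})$. The square roots of these bounds sum to $O(\delta_n)$. $\square$

## 5. The lower bounds

We first show that the MLE must fit a definite amount of noise. Define
$$Z(\psi)=(\mathbb P_n-P)\big\{1_{\rm large}\,\psi(R)/F_0(R)\big\}.$$
By (2.1), the function in braces has
$$\text{second moment }O(m^2\|\psi\|_2^2)\quad\text{and supremum norm }O(\|\psi\|_\infty/A_1). \tag{5.1}$$

**Lemma 5.1.** $Z(\hat F_n-F_0)\gtrsim_pr_n^2$.

**Proof.** We build a competitor from a Riesz product. This device is known from Temlyakov's approach [17] to Talagrand's small ball inequality [16].

Let $\omega$ take the values $1,-1,-1,1,-1,1,1,-1$ on the successive eighths of the unit interval. It is orthogonal to quadratic polynomials. For an interval $D$ of the base $8$ grid, let $\omega_D$ be the rescaled copy with values $\pm1$, and let $\Omega_D$ be its primitive. Then $\Omega_D$ is supported on $D$, is orthogonal to linear functions, and is linear on each eighth of $D$. So the $\Omega_D$ are mutually orthogonal. For boxes $B$, define $\omega_B$ and $\Omega_B$ as products. If $B$ has area $A$, then $\|\Omega_B\|_\infty\asymp A$ and $\|\Omega_B\|_2^2\asymp A^3$.

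Fix $\beta,\kappa\in(0,1)$. The constants below do not depend on them. Choose $\tau=8^{-k^*}\asymp\kappa m^{-2/3}/N$. For $k^*/3\le k\le2k^*/3$ put $f_k=\sum\epsilon_B\omega_B$, where the sum is over the grid boxes of size $8^{-k}\times8^{k-k^*}$ and $\epsilon_B=\pm1$. The total number of signs is of order $m/\tau$. Let $\phi$ be the signed measure on the open square with density
$$c_1\Big\{\prod_k(1+\beta f_k)-1\Big\},\qquad c_1=\inf f_0.$$

Group the terms of degree at least two by their smallest index $i$ and their largest index $j$. This gives the terms $c_1\beta^2f_if_j\prod_{i<k<j}(1+\beta f_k)$. On each grid box $B$ of size $8^{-j}\times8^{i-k^*}$, such a term equals $\omega_B$ times a constant of modulus at most $c_1\beta^22^{j-i}$. These boxes have area $8^{i-j}\tau$. Hence $\phi$ has mass zero, $F_0+\phi$ is a distribution function, and
$$\phi=c_1\beta\sum_B\epsilon_B\Omega_B+\phi',\qquad\|\phi'\|_2^2\lesssim\beta^4m\tau^2,\quad\|\phi\|_2^2\lesssim m\tau^2,\quad\|\phi\|_\infty+\|\phi'\|_\infty\lesssim m\tau.$$

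Choose $\epsilon_B=\operatorname{sign}Z(\Omega_B)$. A rectangle with a corner in $B$ and both sides between $\tau^{1/3}$ and $1/3$ is large and has no other corner in $B$. Integrating over these rectangles shows that the summands of $Z(\Omega_B)$ have second moment of exact order $m^2\tau^3$. Their mean is $O(\tau^2)$. By (5.1), $EZ(\Omega_B)^4\lesssim\{EZ(\Omega_B)^2\}^2$. Therefore
$$E\sum_B|Z(\Omega_B)|\gtrsim\frac m\tau\Big(\frac{m^2\tau^3}n\Big)^{1/2}\asymp\sqrt\kappa\,r_n^2.$$
Each corner lies in $O(m)$ of the boxes. By the Efron–Stein inequality and (2.1), the sum has variance $O(m^4\tau^2/n)=o(r_n^4)$.

Bernstein's inequality, (5.1) and a union bound over all choices of signs give
$$|Z(\phi')|\lesssim\beta^2\sqrt\kappa\,r_n^2+m^2/(nA_1)$$
with probability tending to one. For a small fixed $\beta$ we thus have $Z(\phi)\ge c\sqrt\kappa\,r_n^2$ with probability tending to one, where $c>0$ does not depend on $\kappa$.

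Put $v=\phi(R)/F_0(R)$ and $\bar v=v\wedge1$. By (2.1), $Pv^2\lesssim\kappa^2r_n^2$. Rectangles with a side below $1/n$ do not affect this, since they have probability $O(n^{-2})$ and $|v|\lesssim2^{k^*}\le\sqrt N$. On large rectangles $v=o(1)$ uniformly. We use Lemma 2.1 on the small rectangles, and the same union bound for $v^2$ on the large ones. Since $P\bar v\ge-Pv^2$, this gives
$$\mathbb P_n\bar v\ge Z(\phi)-2Pv^2-o_p(r_n^2),\qquad\|\bar v\|_n^2\le2Pv^2+o_p(r_n^2).$$

Now take $F=\hat F_n$. Condition (1.1) with $\mu=F_0+\phi$ implies $\mathbb P_n(1+\bar v)(1-\bar\xi)\le1$. Consequently
$$\mathbb P_n\bar\xi\ge\mathbb P_n\bar v-\|\bar v\|_n\|\bar\xi\|_n .$$
By Lemma 2.1, $\|\bar\xi\|_n=O_p(r_n)$, and this variable does not depend on $\kappa$. Taking $\kappa$ small, we obtain $\mathbb P_n\bar\xi\gtrsim_pr_n^2$.

Finally, $\bar\xi\le\xi$ and $P\xi=0$ give
$$\mathbb P_n\bar\xi\le Z(h)+(\mathbb P_n-P)(1_{\rm small}\bar\xi).$$
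The last term is $o_p(r_n^2)$, by the second part of Lemma 2.1 with $a$ arbitrarily small. $\square$

**Proof of the lower bounds in Theorems 2.1 and 2.2.** Give $e_D$ level $k$ if $D$ has length $2^{-k}$. Complete the Haar basis of $L_2(\rho)$ by $1_{(0,1)}$ and $1_{\{1\}}$, both of level $0$. For a new constant $\kappa$, choose $\tau=2^{-k^*}\asymp\kappa m^{-2/3}/N$. Let $\Pi$ be the projection on the products $e\otimes e'$ whose levels sum to at most $k^*$.

Let $q_z$ be the distribution function of the unit mass at $z$. At each pair of levels $(k,l)$ it has $O(1)$ nonzero coefficients, each of size at most $2^{-(k+l)/2}$. Thus
$$\|(1-\Pi)q_z\|_2^2\lesssim m\tau,\qquad\|(1-\Pi)q_z\|_\infty\lesssim m^2.$$
Bernstein's inequality and (5.1) give, with probability tending to one,
$$\sup_z|Z((1-\Pi)q_z)|\lesssim m^2\sqrt{\tau/n}+m^3/(nA_1)\lesssim\sqrt\kappa\,r_n^2, \tag{5.2}$$
where $z$ first runs through a grid of mesh $n^{-2}$. Rounding $z$ to this grid changes $\Pi q_z$ by $O(m/(\tau n^2))$ uniformly. It changes $Z(q_z)$ by $O(1/(nA_1))$, since with probability tending to one no grid interval contains times of three different observations. So (5.2) holds for all $z$.

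The error $h=\hat F_n-F_0$ is a difference of two mixtures of the $q_z$. By Lemma 5.1, we can therefore fix $c,\kappa>0$ such that
$$Z(\Pi h)\ge cr_n^2 \tag{5.3}$$
with limiting probability as close to one as we please. From here on constants may depend on $\kappa$, and $m/(n\tau)\asymp r_n^2$.

*The $L_p$ distance.* We have $Z(\Pi h)=\langle\zeta,h\rangle$, where $\zeta(z)=Z(\Pi(\cdot,z))$ and $\Pi(\cdot,\cdot)$ is the kernel of $\Pi$. Both $\|\Pi(\cdot,z)\|_2^2=\Pi(z,z)$ and $\|\Pi(\cdot,z)\|_\infty$ are $O(m/\tau)$. So (5.1) gives $E\zeta(z)^4\lesssim(mr_n)^4$.

If a coordinate of $z$ equals $1$, then $\Pi(z,z)\lesssim1/\tau$ and $E\zeta(z)^4\lesssim(\sqrt m\,r_n)^4$. Section 4 gave $\|h\|_{4/3}=O_p(\delta_n)$, so these $z$ contribute $o_p(r_n^2)$ to (5.3). Hölder's inequality now yields, with norms on the open square,
$$\delta_n\lesssim_p\|h\|_{4/3}\le\|h\|_1^{1/4}\|h\|_{3/2}^{3/4}.$$
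Since $\|h\|_{3/2}=O_p(\delta_n)$, we get $\|h\|_1\gtrsim_p\delta_n$. This proves the lower bound for every $p\ge1$.

*The Hellinger distance.* A basis function $e$ of level $k$ satisfies $\int e(I)^2|I|^{-1}d\lambda\lesssim1+k$, because an interval shorter than $2^{-k}$ contributes only if it contains a jump of $e$. So $EZ(e\otimes e')^2\lesssim(1+k)(1+l)/n$ at levels $(k,l)$.

Give $e\otimes e'$ the weight $w=(1+k)(1+l)$ if both factors are supported in $[\eta,1-\eta]$, and the weight $w=1$ otherwise. The latter products form a fraction $O(2^{-k}+2^{-l}+\eta)$ of those at levels $(k,l)$. Summing over $k+l\le k^*$ and using Lemma 3.1(c),(d), we find
$$E\sum\frac{Z(e\otimes e')^2}{w}\lesssim\frac m{n\tau}\asymp r_n^2,\qquad\sum w\,\langle h,e\otimes e'\rangle^2\lesssim H(F)^2\quad(F\in\mathcal F_n).$$
By (5.3) and the Cauchy–Schwarz inequality, $H(\hat F_n)\gtrsim_pr_n$. $\square$

## 6. Concluding remarks

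Under (F) and (G), the bivariate MLE converges in $L_p$, $1\le p<2$, at rate $n^{1/3}(\log n)^{1/6}$. This is the geometric mean of the cube root rate and the univariate rate $(n\log n)^{1/3}$. The Hellinger distance overstates the error of the distribution function by a full factor $\log n$. The factor $(\log n)^{1/6}$ grows too slowly to be seen in simulations of ordinary size.

We have not obtained a rate at a fixed point or a limit distribution. For $p\ge2$ only the lower bound has been proved, because Proposition 4.1 does not exclude larger errors on very small sets.

Condition (F) excludes distributions concentrated on the open window. For these, the intervals $[0,t]$ and $(u,1]$ can have arbitrarily small probability and need a separate analysis. Finally, (4.2) uses the fact that in two dimensions the flat boxes of a given area are singled out by one side length. Higher dimensions require a further idea.

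## 7. Appendix

The *$t$-entropy* of a set is the logarithm of its covering number at radius $t$. We use Dudley's entropy bound and Sudakov's minoration. We also use Maurey's bound: in a Hilbert space, the convex hull of $k$ vectors of norm at most $r$ has $t$-entropy at most $\lceil r^2/t^2\rceil\log k$.

A sum $\Sigma$ of independent variables with values in $[0,b]$ satisfies $\Pr\{\Sigma>2E\Sigma+xb\}\le e^{-x}$. So, for up to $n^2$ such sums simultaneously,
$$\Sigma\lesssim E\Sigma+mb\qquad\text{with probability at least }1-1/n. \tag{7.1}$$

The first lemma is a version of the offset symmetrization of [13].

**Lemma 7.1.** *Let $\mathcal G$ be uniformly bounded, let $r\ge1/n$, and let $Y\ge1$ be a function of the sample. Suppose that, outside an event of probability $O(1/n)$, the $t$-entropy of $\mathcal G$ in $L_2(\mathbb P_n)$ is at most $Y(r/t)^{3/2}$ for $1/n\le t\le r$. Then*
$$D_a(\mathcal G)\lesssim ar^2+EY/(an).$$

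**Proof.** We may add $0$ to $\mathcal G$. With $\tilde f=\pm f+af^2/2$,
$$\pm(\mathbb P_n-P)f-aPf^2=(\mathbb P_n-P)\tilde f-\tfrac a2(\mathbb P_n+P)f^2.$$
Symmetrization with random signs $\epsilon_i$ bounds the expected supremum by
$$2E\sup_f\Big\{n^{-1}\sum_i\epsilon_i\tilde f(R_i)-\tfrac a2\|f\|_n^2\Big\}.$$
The exceptional event contributes $O(1/n)$. Condition on a sample outside it, and let $f'$ be the point nearest to $f$ in an $r$-net. Then $\|f\|_n^2\ge\frac12\|f'\|_n^2-r^2$. By Dudley's bound, replacing $f$ by $f'$ in the signed sum costs $O(1/n+r\sqrt{Y/n})$.

By Hoeffding's lemma, each variable $n^{-1}\sum_i\epsilon_i\tilde{f'}(R_i)-\frac a4\|f'\|_n^2$ has moment generating function at most $1$ at $can$, for a small constant $c$. Their expected maximum over the net is therefore $O(Y/(an))$. Finally, $r\sqrt{Y/n}\le ar^2+Y/(an)$. $\square$

The next lemma localizes the entropy bound of Blei, Gao and Li [4]. We give a proof because we need arbitrary weights. Rectangles are products of intervals $(t,u]$ or $[0,t]$.

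**Lemma 7.2.** *Let $B_1,\dots,B_q$ be sets with bounded overlap. Let finitely many rectangles $R_i$ have weights $\omega_i\ge0$. Suppose each $R_i$ is assigned to some $B_j\supset R_i$, and each $B_j$ receives total weight at most $W/q$. Then, for the seminorm $\{\sum\omega_i\mu(R_i)^2\}^{1/2}$, the subprobability measures have $t$-entropy at most a multiple of*
$$q+\frac{\sqrt W}t\log^{3/2}\Big(2+\frac{\sqrt W}{qt}\Big).$$

**Proof.** Put $\Phi(x)=x\log^{3/2}(2+x)$. We first show that subdistribution functions have $t$-entropy $O(\Phi(1/t))$ in $L_2(Q)$, for every probability measure $Q$. This is trivial for $t\ge1$. The functions are mixtures of indicators of upper quadrants and zero. Writing $Q$ as the image of a copula under the marginal quantile maps, we may assume that $Q$ has uniform marginals.

For $0\le k\le l$, cut each dyadic vertical strip of width $2^{-k}$ horizontally into boxes of $Q$-mass $2^{-l}$. Their indicators span a space $V$ of dimension at most $(l+1)2^l$. Up to a set of mass $2^{-l}$, a quadrant is a disjoint union of upper parts of at most $l+1$ strips. Its squared distance to $V$ is thus at most $(l+2)2^{-l}$.

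Quadrants have covering numbers $O(t^{-4})$. By Dudley's bound, their projections on $V^\perp$ have Gaussian width $O(l2^{-l/2})$, and the same then holds for mixtures. So the part of our class in a ball of radius $2t$ has Gaussian width $O(t\sqrt{l2^l}+l2^{-l/2})$. By Sudakov's minoration, its $t$-entropy is $O(l2^l+l^22^{-l}t^{-2})$. Choose $2^{-l}\asymp t\log^{-1/2}(2/t)$ and sum over dyadic radii. This gives $O(\Phi(1/t))$.

Since $\mu(R_i)$ is a signed sum of at most four values of the distribution function, the entropy for $q=1$ is $O(\Phi(\sqrt W/t))$.

For general $q$, round each $\mu(B_j)$ up to a positive multiple $p_j$ of $1/q$. Then $\sum p_j\le C$, and there are $e^{O(q)}$ possible sequences $(p_j)$. Given the sequence, cover the restrictions to $B_j$ at radius $t\sqrt{p_j/C}$. With $x=\sqrt W/(qt)$, this costs $O(\Phi(\sqrt{Cqp_j}\,x))=O(qp_j\Phi(x))$. Now sum over $j$. $\square$

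**Lemma 7.3.** *Given $O(n)$ rectangles $R_i$ and $n^{-3}\le t\le1$, the vectors $(F(R_i))_i$, with $F$ a distribution function, have $t$-entropy $O(m^{5/2}/t)$ in the maximum norm.*

**Proof.** By [1, Theorem 1], every distribution function on $[0,1]^2$ is uniformly within $C(\log k)^{3/2}/k$ of the empirical distribution function of some $k$ points, for each $k\ge2$. Take $k\asymp m^{3/2}/t$. Each point has only $O(n^2)$ possible patterns of membership in the rectangles. $\square$

**Proof of Lemma 2.1.** By (2.1), the rectangles with $|R|<1/N$ have probability $O(m/N^2)=o(r_n^2)$. This bounds their contribution. To the others apply Lemma 7.2 with $q=1$ and $\omega_i=1/(nF_0(R_i)^2)$. Here $W\lesssim N^2$, and $EW\lesssim m^2$ by (2.1). So for $t\ge1/n$ the entropy is $O(1+\sqrt W\,m^{3/2}/t)$. Lemma 7.1 gives, for $1/n\le r\le1$, the bound
$$ar^2+\frac{1+m^{3/2}\sqrt{EW}}{anr}.$$
Since $nr_n^3=m^{5/2}$, the choice $r=a^{-2/3}r_n$ proves the first assertion. On the small rectangles $EW\lesssim m\log m$, and the choice $r=m^{-1/10}r_n$ proves the second. $\square$

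**Proof of Lemma 3.1.** The values $\psi(t),\psi(u),\psi(1)$ are the partial sums of the three increments. Integration over $\mathcal T$ gives the second part of (a). Integration over $t,u\in[\eta,1-\eta]$ with $u-t\ge\eta$ gives the first.

Let $\ell\in[\eta,1/16]$ be dyadic. Consider a measure on pairs $x,x'\in[\eta,1-\eta]$ with $|x-x'|\le\ell$ and with bounded marginal densities. Compare $\psi(x)$ and $\psi(x')$ with $\psi(y)$, and average over the $y\in[\eta,1-\eta]$ with $2\ell\le|x-y|\le3\ell$. This gives
$$\int\{\psi(x)-\psi(x')\}^2\lesssim\int_{I\text{ regular},\ \ell\le|I|\le4\ell}\frac{\psi(I)^2}{|I|}\,d\lambda.$$
The right sides sum over $\ell$ to $O(\mathcal E(\psi))$.

For (b), take $x'=\sigma_s(x)$. If $k\ge4$, the number of admissible $\ell$ is at least a multiple of $k$. Smaller $k$ are covered by (a). For (c), take $x'$ uniform on the dyadic interval of length $\ell$ containing $x$, intersected with $[\eta,1-\eta]$. The left side then dominates the sum of $\langle\psi,e_D\rangle^2$ over $D\subset[\eta,1-\eta]$ with $|D|\le\ell$. Sum over $\ell$ and add (a).

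For (d), move each endpoint of the sides of $R$ outwards by between $\eta/4$ and $\eta/2$. The resulting rectangles $R'$ contain $R\cup\sigma_sR$, satisfy $|R'|\lesssim|R|$, and have $\Gamma$-measure at least $c\eta^4$. Average the inequality
$$F(R')\le2F_0(R')+2\big\{\sqrt{F(R')}-\sqrt{F_0(R')}\big\}^2$$
over them. This gives $F(R\cup\sigma_sR)\lesssim|R|+r_n^2/\eta^4\lesssim|R|$, because $r_n^2\le\eta^6$. The bound on $\mathcal E_2(h)$ follows by factoring $F(R)-F_0(R)$ as a difference of squares. Finally, $\|h\|_2^2\lesssim\int h(R)^2d\Gamma\le4H(F)^2$ by (a). $\square$

It remains to prove (3.6). The denominator of $\Psi_s$ can be small where $F$ nearly misses a rectangle, so we first count such rectangles. Call $R$ *thin* if $A_0\le|R|<A_1$ and the endpoints of its sides lie in $V_4$. Call a thin $R$ a *hole* of $F$ if $F(R)\le c_0F_0(R)$.

**Lemma 7.4.** *For a sufficiently small constant $c_0>0$,*
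$$E\sup_{F\in\mathcal F_n}(\mathbb P_n+P)\{\text{holes of }F\}\lesssim r_n^2/m.$$

**Proof.** We give each side $I$ of a thin rectangle a type $\alpha$, with a test function $\chi_\alpha$ and numbers $\pi_\alpha,w_\alpha$.

- For $I=(t,u]$, the type is the leftmost longest dyadic interval $D\subset I$. Let $\chi_\alpha$ be the tent function of height $1$ on $D$, and put $\pi_\alpha=|D|^3$ and $w_\alpha=w_D$.
- For $I=[0,t]$, the type is the dyadic number $\ell$ with $\ell<t\le2\ell$. Let $\chi_\alpha$ be the average of $1_{[0,t']}$ over $t'\in(\ell/2,\ell]$, and put $\pi_\alpha=\ell$ and $w_\alpha=1$.
- The intervals $(u,1]$ get their own types, by reflection.

In all cases $0\le\chi_\alpha\le1_I$, $\int\chi_\alpha\,d\nu\asymp|I|$ and $\int_{\text{type }\alpha}|I|\,d\lambda\lesssim\pi_\alpha$. Put $\Lambda_\alpha(\psi)=\int\chi_\alpha\,d\psi/\int\chi_\alpha\,d\nu$. For a tent, integration by parts gives $|\Lambda_\alpha(\psi)|=4|D|^{-3/2}|\langle\psi,e_D\rangle|$. Hence Lemma 3.1(a),(c) implies
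$$\sum_\alpha w_\alpha\pi_\alpha\Lambda_\alpha(\psi)^2\lesssim\mathcal E(\psi).$$

Let $C_{\alpha\beta}$ be the set of thin rectangles whose sides have types $\alpha,\beta$. If it contains a hole and $c_0$ is small, then
$$\int\chi_\alpha\otimes\chi_\beta\,dF\le\tfrac12\int\chi_\alpha\otimes\chi_\beta\,dF_0,$$
so $|(\Lambda_\alpha\otimes\Lambda_\beta)(h)|\gtrsim1$. Thinness gives $w_\alpha\vee w_\beta\gtrsim m$. Put $w=w_\alpha\wedge w_\beta$. Tensorization and Lemma 3.1(d) yield
$$\sum_{C_{\alpha\beta}\text{ contains a hole}}w\,P(C_{\alpha\beta})\lesssim r_n^2/m.$$

It remains to bound the sum of $\{\mathbb P_n(C)-(1+w)P(C)\}_+$ over all $C=C_{\alpha\beta}$, which does not involve $F$. The inequality $(x-y)_+\le x^2/(4y)$ shows that each term has expectation at most $P(C)\wedge(nw)^{-1}$. By symmetry we may assume that $\beta$ is a dyadic interval and $w=w_\alpha$. The expected sum is then at most a multiple of
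$$\sum_\alpha\sum_{k\ge0}2^k\Big(\pi_\alpha8^{-k}\wedge\frac1{nw_\alpha}\Big)\lesssim\sum_\alpha\frac{\pi_\alpha^{1/3}}{(nw_\alpha)^{2/3}}\lesssim\frac{m^{1/3}}{N^2}\le\frac{r_n^2}m.$$
Here we used that only $O(m)$ dyadic levels occur for $\alpha$. $\square$

**Lemma 7.5.** *In the setting of Proposition 3.1, $D_{1/6}\{\Psi_s:F\in\mathcal F_n\}\lesssim\gamma^2$.*

**Proof.** Let $\sigma_s$ act on the second coordinate, and put $b=e^K/N$. We will use
$$\gamma^2\ge m^{2/3}/N^2,\qquad n\gamma^3=m^{1/2}K^2.$$
The difference $F(\sigma_sR)-F(R)$ is a signed sum of the masses of at most two *edges*. An edge is the product of $I$ and the interval between an endpoint $y$ of $J$ and $\sigma_s(y)$. It has height at most $b$. We give an observed $R_i$, and each of its edges, the weight $1/(nF_0(R_i)^2)$.

Rectangles that are neither thin nor large have probability $O(mA_0^2+\eta mA_1^2)=O(\gamma^2)$. Since $|\Psi|\le1$, they may be ignored.

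*Large rectangles.* Here the weights are $O(m^{-10}/N)$. We verify the hypothesis of Lemma 7.1 with $r=\gamma$ and $EY\lesssim n\gamma^2$. Write
$$\Psi_s=\Psi^0(\xi,\xi_s)+\frac{\xi_s-\xi}{4+m^{-1}},$$
and split the second term according to the size of $|I|$. It suffices to bound the entropy of each of the three parts for $1/n\lesssim t\le\gamma$.

(i) Consider $\Psi^0(\xi,\xi_s)$. Put
$$r_*=r_n+\sup_{F\in\mathcal F_n}\|1\wedge(|\xi|+|\xi_s|)\|_n.$$
Lemma 2.1, applied to the square of this function, gives $Er_*\lesssim r_n$. Suppose two members of $\mathcal F_n$ differ by at most $x$ on all $R_i$ and $\sigma_sR_i$. By (3.3), the corresponding functions $1_{\rm large}\Psi^0$ are within $O(mr_*x/A_1)$ in $L_2(\mathbb P_n)$. Lemma 7.3 gives entropy $O(m^{7/2}r_*/(A_1t))$. Since $m^{7/2}Er_*/A_1\lesssim1$, this is of the required form with $EY\lesssim1/\gamma\le n\gamma^2$.

(ii) Consider $\xi_s-\xi$ on $\{|I|\ge e^{-2K}\}$. Cover the square by $q\asymp1/b$ overlapping horizontal strips of height $2b$, such that every edge lies in one of them. The expected weight of the edges in a strip is $O(Kmb)$: integration over $I$ gives a factor $K$, and integration over $J$ a factor $mb$. By (7.1), Lemma 7.2 applies to the edges with $W\lesssim Km$. The entropy is at most a multiple of
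$$N+\frac{\sqrt{Km}}t\log^{3/2}\Big(2+\frac{b\sqrt{Km}}t\Big)\lesssim\frac{m^{1/2}K^2}\gamma\Big(\frac\gamma t\Big)^{3/2}=n\gamma^2\Big(\frac\gamma t\Big)^{3/2}.$$

(iii) Consider $\xi_s-\xi$ on $\{|I|<e^{-2K}\}$. The edges containing a given point all lie in one box from a fixed family of at most $n$ boxes, with sides of order $e^{-2K}$ and $b$. The expected weight of the edges in such a box is $O(m^2e^{-2K}b)=O(m^2e^{-K}/N)$. By (7.1), the edges containing any one point have total weight $O(m^{-9}/N)$.

Up to a fixed translation, our class therefore lies in the convex hull of $O(n^2)$ vectors of squared norm $O(m^{-9}/N)$, namely those given by unit masses. Maurey's bound gives entropy $O(m^{-8}/(Nt^2))$. Lemma 7.2 with $q=1$ and $W\lesssim m^2$ gives $O(m^{5/2}/t)$. The geometric mean of these two bounds is at most a multiple of $N^{-1/2}t^{-3/2}\le n\gamma^2(\gamma/t)^{3/2}$.

By Lemma 7.1, the large rectangles contribute $O(\gamma^2)$.

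*Thin rectangles.* Replace $d$ by $d\vee c_0$ in $\Psi_s$, and call the result $\Psi_s^*$. This changes the function only on holes, so by Lemma 7.4 it costs $O(\gamma^2)$. The new function is Lipschitz in $(\xi,\xi_s)$ uniformly in $n$, and satisfies
$$|\Psi_s^*|\le|\Psi_s|,\qquad|\Psi_s^*|\lesssim|\xi_s-\xi|.$$
Put $j=m^{3/5}$.

(iv) Suppose $|I|\le e^{-K-j}$. Cover the square by at most $n$ boxes of size $e^{-K-j}\times b$. If an edge meets a box, then a corner of $R$ lies in the threefold enlargement of that box. The expected number of such thin observations is
$$O\big(n\,e^{-K-j}b\,mA_1^2\big)=O(m^{11}e^{-j}),$$
which is below $e^{-j/2}$. So there are $k$ or more of them with probability at most $e^{-jk/2}$. Outside an event of probability $1/n$, every point therefore lies in $O(m/j)$ edges. Integrating with respect to $F+F_0$, we find that on this set of rectangles, uniformly in $F$,
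$$(\mathbb P_n+P)|\Psi_s^*|\lesssim\frac m{jnA_0}=\frac{m^{3/5}}{N^2}\le\gamma^2.$$

(v) The other thin rectangles fall into $O((K+j)\log m)$ classes, according to the dyadic orders of $|I|$ and $|J|$. For one class, choose $q\asymp1/A_1$ boxes of area of order $A_1$, with bounded overlap, such that each rectangle of the class lies in one of them.

The expected weight of the rectangles of the class in a box is $O(A_1)$, and single weights are $O(m^{2/5}/N)$. By (7.1), Lemma 7.2 applies with $W\lesssim1$. It also applies to the rectangles $\sigma_sR_i$, using the images of the boxes. So for $t\le1/N$ the entropy of $\Psi_s^*$ on this class is at most a multiple of
$$N+t^{-1}\log^{3/2}(2+A_1/t)\lesssim N(\log m)^{3/2}(Nt)^{-3/2}.$$
Lemma 7.1 with $r=1/N$ bounds the contribution of the class by $O((\log m)^{3/2}/N^2)$. Together these classes contribute
$$O\big((K+m^{3/5})(\log m)^{5/2}/N^2\big)=O(\gamma^2).\qquad\square$$
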